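# When Does a Static Confounder Wash Out? Hidden Confounding Bias in Longitudinal Data Is Online Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Models for counterfactual regression over time often give each individual an unobserved static variable that modifies the responses, and assume that it has no influence on treatment. We ask how much is lost when this assumption fails in an arbitrary way. For every bounded response function with Gaussian noise, we prove that the worst overlap-weighted bias of the Conditional Average Treatment Effect (CATE), summed over $T$ periods, equals the minimax regret of online regression against that response function, up to factors depending only on the noise level. Consequently, static confounding washes out under every assignment mechanism if and only if the response class is online learnable. With $K$ latent types, the total bias is $O(\log K)$ for every $T$. For a $d$-dimensional linear latent effect with noise level $\sigma$, it is at most $\frac{\sigma d}{2}\log T+O(1)$, and the constant is sharp. Recovery of the latent variable is the wrong criterion: we exhibit a scalar confounder whose posterior collapses to the truth while the bias stays constant forever.

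## 1 Introduction

Individuals who share an observed history may respond differently to treatment because of traits that were never recorded. The Causal Dynamic Variational Autoencoder (CDVAE) of El Bouchattaoui et al. (2025) represents such traits by a static variable $\mathbf U$. A decoder $f$ generates each response from the current treatment, a representation of the history, and $\mathbf U$. The target is the contemporaneous treatment effect, and errors are measured with overlap weights.

**Assumptions over the Latent Variable.** CDVAE requires $\mathbf U$ to be an *adjustment variable*, which affects responses but not treatment. Its authors list hidden confounding as their first failure mode, and suggest that some of their results might survive when the confounder is static. The case is a realistic one, since a trait that changes the response to a drug may also be noticed by the physician who prescribes it.

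**Our Focus.** We keep the response model and allow arbitrary edges from $\mathbf U$ to the treatments. Two things then limit the bias. Responses gradually reveal $\mathbf U$. In addition, a treatment decision that uses hidden information discloses some of it, and that decision belongs to all later histories. We determine how much bias can survive both effects.

**Our Approach.** Suppose that the history predicts the individual effect with mean squared error $\varepsilon$. Cauchy–Schwarz then bounds the bias by $\sqrt\varepsilon$, and this order can be attained in a single period. We show that it cannot be attained repeatedly: after summing over time, the *absolute* bias obeys the same bound as the *squared* error. The proof converts assignment mechanisms into adversaries in a prediction game, and conversely.

**Contributions.**

1. We characterize the worst total bias of every bounded decoder, with no logarithmic gap (§4.1).
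2. We obtain a necessary and sufficient condition for the bias to wash out, with rates for standard classes (§4.2).
3. We find the exact leading constant for linear decoders (§4.3).
4. We show that consistent recovery of $\mathbf U$ does not remove the bias (§4.4).

## 2 Related Work

**Long Histories as Proxies.** The use of long lags to control for unobserved heterogeneity goes back to Chamberlain (1982). The closest result is that of Arkhangelsky and Hirshberg (2023), who analyze synthetic control when a one-time treatment depends on latent traits and past outcomes. Their bias is of second order in the approximation errors, which anticipates our squared rate. Zhang (2026) treats nonparametric dynamic outcomes under staggered adoption, assuming weak dependence and informative pretreatment histories. These works give sufficient conditions for particular estimators and also provide sampling theory. We study population bias under repeated treatment, assume neither mixing nor informativeness, and prove a matching converse for every bounded decoder.

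**Probabilistic Modeling with Substitutes.** The deconfounder (Wang and Blei, 2019) and its sequential version (Hatt and Feuerriegel, 2024) impose a factor or Markov model on the treatments. Adams and Hansen (2024) bound the error of substitute adjustment by the error in recovering the latent variable. We impose no model on the treatments. Static hidden contexts also arise in imitation learning (Ortega et al., 2021; Swamy et al., 2022), where the learner generates its own history. Here the past treatments remain the observed ones.

**Online Regression and Martingale Variation.** Rakhlin and Sridharan (2014) determined rates for online regression through the sequential complexities of Rakhlin, Sridharan and Tewari (2015). We use their upper bounds, together with the duality of Abernethy et al. (2009). The idea that using private information spends it comes from repeated games, where posterior martingales can have total variation of order $\sqrt T$ (Mertens and Zamir, 1977), or $\sqrt{T\log K}$ with $K$ states (Neyman, 2013). In our setting the responses are informative too, and the bound becomes $\log K$. We are not aware of an earlier equivalence between confounding bias and regret.

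## 3 Problem Definition

At each time $t\le T$ we observe covariates $\mathbf X_t$, a treatment $W_t\in\{0,1\}$, and the response $Y_t=Y_t(W_t)$. The history is $\mathbf H_t=(\mathbf X_{\le t},W_{<t},Y_{<t})$, with representation $\mathbf R_t=\Phi_t(\mathbf H_t)\in\mathcal R$. The variable $\mathbf U\in\mathcal U$ is unobserved. All spaces are standard Borel and all maps are measurable.

**Assumption 1 (Panel with decoder $f$).** For a fixed $\sigma>0$, and for every $t$ and $w$,
$$Y_t(w)=f(\mathbf R_t,w,\mathbf U)+\sigma\eta_t(w),$$
where $\eta_t(w)\sim\mathcal N(0,1)$ is independent of $(\mathbf U,\mathbf H_t,W_t)$. The observed propensity $e_t=P(W_t=1\mid\mathbf H_t)$ lies in $(0,1)$ almost surely.

Treatments and covariates may depend on $\mathbf U$ and the past in any way. In particular, treatment may be deterministic given $(\mathbf H_t,\mathbf U)$. The CATE, the augmented CATE and the observational contrast are
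$$\tau_t=\mathbb E[Y_t(1)-Y_t(0)\mid\mathbf H_t],\qquad \tau^{\rm aug}_t=\mathbb E[Y_t(1)-Y_t(0)\mid\mathbf H_t,\mathbf U],$$
$$\tau_t^{\rm obs}=\mathbb E[Y_t\mid\mathbf H_t,W_t=1]-\mathbb E[Y_t\mid\mathbf H_t,W_t=0].$$
When $\mathbf U$ is an adjustment variable, $\tau^{\rm obs}_t=\tau_t$. In general, using the overlap weights of Li et al. (2018), we define the total bias and the total squared error relative to the oracle:
$$\mathrm{Bias}_T=\sum_{t=1}^T\mathbb E\big[e_t(1-e_t)\,|\tau^{\rm obs}_t-\tau_t|\big],\qquad \mathrm{Err}_T=\sum_{t=1}^T\mathbb E\big[e_t(1-e_t)(\tau^{\rm obs}_t-\tau_t^{\rm aug})^2\big].$$
Biases cannot cancel across histories or periods. If $\delta\le e_t\le1-\delta$, removing the weights costs a factor of at most $1/(\delta(1-\delta))$.

**Remark 2.** Let $\mathbf Z_t$ be a substitute computed from the past, possibly with independent randomness. Then $\mathbb E[Y_t\mid\mathbf H_t,\mathbf Z_t,W_t]=\mathbb E[Y_t\mid\mathbf H_t,W_t]$. Thus $\tau_t^{\rm obs}$ is also the population target of any regression augmented with such a substitute.

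> **Inference Problem.** Let $\mathcal B_T(f,\sigma)$ be the supremum of $\mathrm{Bias}_T$ over all panels satisfying Assumption 1. For which decoders does $\mathcal B_T(f,\sigma)/T$ tend to zero, and how fast?

## 4 Static Confounding and Online Regret

### 4.1 How Much Bias Can a Static Confounder Create?

Suppose $|f|\le1$, and consider the following game. In round $t$, an adversary presents a query $q_t\in\mathcal R\times\{0,1\}$. A forecaster predicts $\hat\ell_t\in[-2,2]$, and the adversary then reveals a label $\ell_t\in[-2,2]$. Let $\mathrm{Reg}_T(f)$ be the minimax value of
$$\sum_{t=1}^T(\ell_t-\hat\ell_t)^2-\inf_{u\in\mathcal U}\sum_{t=1}^T\big(\ell_t-f(q_t,u)\big)^2 .$$

**Theorem 3 (Bias–Regret Equivalence).** For every decoder with $|f|\le1$, every $\sigma>0$ and every $T\ge2$,
$$\frac{\sigma^2}{1000(1+\sigma^2)}\,\mathrm{Reg}_T(f)\;\le\;\mathcal B_T(f,\sigma)\;\le\;(9+2\sigma)\,\mathrm{Reg}_T(f).$$
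Moreover, every panel satisfies $\mathrm{Err}_T\le100(1+\sigma^2)\,\mathrm{Reg}_T(f)$. The lower bound holds already over panels in which $\mathbf R_t=\mathbf X_t$ is a function of past treatments.

The panels in the lower bound obey the conditional Markov model of CDVAE. They depart from its causal graph only through the edges $\mathbf U\to W_t$. Proofs of all results are in Appendix A.

> **Intuition.** Suppose that the individual's mean response has posterior variance $v$, and that the next treatment discloses $i$ nats about it. The bias is then of order at most $\sqrt{vi}$. The next response discloses about $v/\sigma^2$ nats in any case. Since $2\sqrt{vi}\le\sigma(i+v/\sigma^2)$, the bias is linear in the information disclosed. Regret measures how much information relevant to the responses can be disclosed in total.

### 4.2 When Does the Bias Wash Out?

The decoder *$\beta$-shatters a tree of depth $n$* if there are queries $q_t(\epsilon_{<t})$ and real numbers $s_t(\epsilon_{<t})$ with the following property. For each $\epsilon\in\{\pm1\}^n$, some $u$ satisfies $\epsilon_t(f(q_t,u)-s_t)\ge\beta/2$ for all $t\le n$. The supremum of such depths is the sequential fat-shattering dimension $\mathrm{fat}_\beta(f)$. For $\{0,1\}$-valued decoders and $\beta\le1$, it is the Littlestone dimension.

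**Corollary 4 (Dichotomy).** Let $|f|\le1$ and $\sigma>0$. If $\mathrm{fat}_\beta(f)<\infty$ for every $\beta>0$, then $\mathcal B_T(f,\sigma)/T\to0$. Otherwise, $\inf_{T\ge2}\mathcal B_T(f,\sigma)/T>0$.

**Corollary 5 (Rates).** Let $|f|\le1$.

1. *Latent types.* If $|\mathcal U|=K$, then $\mathcal B_T\le8(9+2\sigma)\log K$.
2. *Lipschitz decoders.* If $\mathcal U$ is the unit ball of $\mathbb R^d$ and $f$ is $L$-Lipschitz in $u$, then $\mathcal B_T\le(9+2\sigma)\big(8d\log(1+2LT)+6\big)$.
3. *Individual response curves.* If $f(r,w,u)=u(r)$, where $u$ ranges over the unit Hölder ball of smoothness $\alpha$ on $[0,1]^k$, then
$$\frac{\mathcal B_T}{T}\asymp\begin{cases}T^{-2\alpha/(2\alpha+k)},&\alpha>k/2,\\ T^{-\alpha/k},&\alpha<k/2,\end{cases}$$
with constants depending on $\alpha,k,\sigma$.

In the smooth case of item 3, the average bias is the square of the usual rate $T^{-\alpha/(2\alpha+k)}$ for learning an individual's curve.

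### 4.3 The Sharp Constant for Linear Decoders

The next result needs only second moments of $\mathbf U$, so it covers Gaussian mixture priors.

**Theorem 6 (Linear Latent Effects).** Let $f(r,w,u)=\langle\varphi(r,w),u\rangle$ with $\|\varphi\|\le1$, and let $\mathbf U\in\mathbb R^d$ have covariance $\Sigma$. Every panel satisfies
$$\mathrm{Bias}_T\le\frac\sigma2\log\det\Big(I+\frac{2T}{\sigma^2}\Sigma\Big)+\sigma+\frac{\operatorname{tr}\Sigma}{2\sigma}.$$
Conversely, take $\varphi(r,w)=wr$ with $\|r\|\le 1$, and any $\gamma>0$. There is a panel with bounded $\mathbf U$ and deterministic covariates, whose treatment odds vary with $\mathbf U$ by a factor of at most $1+\gamma$, such that for all large $T$,
$$\mathrm{Bias}_T\ge(1-\gamma)\frac{\sigma d}2\log T .$$

Thus a Rosenbaum-type bound on the treatment odds ratio, however close to one, does not improve the worst leading constant.

### 4.4 Recovering the Latent Variable Is Not Enough

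Substitute methods are commonly justified by a posterior that concentrates at a point. The following example shows that concentration alone gives no protection.

**Proposition 7 (Persistent Bias).** Let $f(r,w,u)=w\,\mathbf 1\{u>r\}$, let $\mathbf U$ be uniform on $[0,1]$, and fix $\gamma\in(0,\frac12]$. Let $\mathbf R_t=\mathbf X_t$ be the posterior median of $\mathbf U$ given the past. Treat with probability $\frac12+\gamma$ if $\mathbf U>\mathbf X_t$, and with probability $\frac12-\gamma$ otherwise. Then:

1. The law of $\mathbf U$ given $\mathbf H_t$ converges weakly to the point mass at $\mathbf U$, almost surely.
2. For every $t$, $e_t=\frac12$ and $\tau_t^{\rm obs}-\tau_t=\gamma$.
3. If $\gamma=\frac12$, the observed process has the same law as that of an unconfounded panel with the same decoder, whose CATE is $1$ rather than $\frac12$.

Feedback from the history is what sustains this bias. If $\mathbf R_1,\dots,\mathbf R_T$ are fixed in advance, the same decoder has at most $T+1$ distinct types, and Corollary 5 gives $\mathrm{Bias}_T=O(\log T)$.

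## 5 Discussion

**What the Results Mean for Substitute Models.** For a Lipschitz decoder with a bounded $d$-dimensional latent variable, mistaking a confounder for an adjustment variable costs $O(d\log T/T)$ per period. No sensitivity parameter enters this bound. The protection comes from the response model, which must hold for the true data generating process.

**On the Limits of the Results.**

1. The bounds concern totals over time and give no comparable guarantee in a prescribed period.
2. The lower bound in Theorem 3 concerns $\tau_t^{\rm obs}$. A method that exploits a known decoder or later observations may do better, although Proposition 7 shows that this is sometimes impossible.
3. Sampling error, time-varying hidden confounders and interventions on whole treatment sequences are not covered.

**Conclusion.** The worst bias that a static hidden variable can create is determined, up to constants, by the difficulty of predicting its responses online. We leave open the optimal dependence of those constants on $\sigma$ as $\sigma\to0$. We also leave open whether the general lower bound survives a fixed bound on the treatment odds ratio.

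## Appendix A. Proofs

### A.1 Preliminaries

We drop the time index when it is clear. Write $m^w=f(\mathbf R_t,w,\mathbf U)$ and $\mu^w=\mathbb E[Y_t\mid\mathbf H_t,W_t=w]$. Then
$$\mu^1-\mathbb E[m^1\mid\mathbf H]=\frac{\operatorname{Cov}(W,m^1\mid\mathbf H)}{e},\qquad \mu^0-\mathbb E[m^0\mid\mathbf H]=-\frac{\operatorname{Cov}(W,m^0\mid\mathbf H)}{1-e}.$$
Therefore
$$e(1-e)(\tau^{\rm obs}-\tau)=\operatorname{Cov}(W,g^e\mid\mathbf H),\qquad g^e:=(1-e)m^1+e\,m^0. \tag{1}$$

We use three standard facts about information.

- **(F1)** $I(V;B\mid C)\le\mathbb E\,\mathrm{KL}(P_{B\mid V,C}\,\|\,Q_{B\mid C})$ for every kernel $Q$.
- **(F2)** $2(p-p')^2\le\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(p'))\le(p-p')^2/(p'(1-p'))$.
- **(F3)** If $Y$ is sub-Gaussian with variance proxy $s^2$ under $Q$, then $(\mathbb E_PY-\mathbb E_QY)^2\le2s^2\,\mathrm{KL}(P\|Q)$.

The first lemma is the minimax duality of Abernethy et al. (2009), in the form we need.

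**Lemma 8.** Let $|f|\le1$.

(i) $\mathrm{Reg}_T$ is nondecreasing and subadditive in $T$.

(ii) Let $(\mathcal G_t)$ be a filtration. Suppose that $q_t$ and $a_t\in\{0,1\}$ are $\mathcal G_t$-measurable, and that $\ell_t\in[-2,2]$ is $\mathcal G_{t+1}$-measurable. Put $\nu_t=\mathbb E[\ell_t\mid\mathcal G_t]$. Then, for any random $\mathbf U$,
$$\sum_{t\le T}\mathbb E\,a_t\big[2\ell_tf(q_t,\mathbf U)-f(q_t,\mathbf U)^2-\nu_t^2\big]\le\mathrm{Reg}_T. \tag{2}$$

(iii) The left side of (2) comes arbitrarily close to $\mathrm{Reg}_T$ with $a_t\equiv1$, a label vector $\ell$ of full support on $\{\pm2\}^T$, $\mathcal G_t=\sigma(\ell_{<t})$, and $\mathbf U$ a function of $\ell$.

**Proof.** For bounded $S:\mathcal U\to\mathbb R$, put $S^{q,\ell}=S+2\ell f(q,\cdot)-f(q,\cdot)^2$. Define $J_0(S)=\sup S$ and
$$J_n(S)=\sup_q\inf_{\hat\ell}\sup_\ell\big\{\hat\ell^2-2\ell\hat\ell+J_{n-1}(S^{q,\ell})\big\}.$$
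Then $\mathrm{Reg}_T=J_T(0)$. If $J_{n-1}$ is convex, the inner supremum is attained at $\ell=\pm2$. Randomizing between these two labels and applying the minimax theorem gives
$$J_n(S)=\sup_{q,\;|\nu|\le2}\big\{\mathbb E_\nu J_{n-1}(S^{q,\ell})-\nu^2\big\}, \tag{3}$$
where $\ell\in\{\pm2\}$ has mean $\nu$ under $\mathbb E_\nu$. The right side is convex in $S$, so (3) holds for all $n$ by induction.

Taking $\nu=f(q,u)$ shows that $J_1(S)\ge S(u)$ for every $u$. Hence $J_1\ge J_0$, and $J_{n+1}\ge J_n$ by induction. Subadditivity follows by restarting the forecaster. This proves (i).

By convexity, replacing a $[-2,2]$-valued label by a $\{\pm2\}$-valued one with the same mean can only increase the expectation in (3). Let $S_t=\sum_{j\le t}a_j(2\ell_jf(q_j,\cdot)-f(q_j,\cdot)^2)$. It follows that $J_{T-t}(S_t)-\sum_{j\le t}a_j\nu_j^2$ has nonincreasing expectation. These expectations are defined, since the iterated suprema in (3) are upper semianalytic in the queries and labels. As $S_T(\mathbf U)\le J_0(S_T)$, we obtain (ii).

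For (iii), unroll (3) with near-maximizers at its finitely many nodes and leaves. The payoff is continuous in the means $\nu$, so they can be moved into $(-2,2)$. ∎

The second lemma is a variant of the conservation law for directed information (Massey and Massey, 2005).

**Lemma 9.** Suppose that $A_t$ and $B_{<t}$ are conditionally independent given $(V,A_{<t})$, for each $t$. Then
$$\sum_{t\le T} I(A_t;B_{<t}\mid A_{<t})\le\sum_{t\le T} I(V;B_t\mid A_{\le t},B_{<t}).$$

**Proof.** Put $K_t=I(V;B_{<t}\mid A_{<t})$. The hypothesis and the chain rule give
$$K_t=I(V,A_t;B_{<t}\mid A_{<t})=I(A_t;B_{<t}\mid A_{<t})+I(V;B_{<t}\mid A_{\le t}),$$
$$K_{t+1}=I(V;B_{<t}\mid A_{\le t})+I(V;B_t\mid A_{\le t},B_{<t}).$$
Since $K_1=0$, the right side of the claim equals its left side plus $K_{T+1}\ge0$. ∎

### A.2 Theorem 3: Upper Bounds

We supplement the panel with artificial signals about the responses. Lemma 8 controls the bias when these signals are known. Lemma 9 then controls the cost of forgetting them. All auxiliary draws use fresh uniform variables independent of the panel. Put $s^2=1+\sigma^2$.

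**Step 1: Thinning to the overlap population.** Draw $W_t'\sim\mathrm{Ber}(e_t)$, and set
$$a_t=\mathbf 1\{W_t\ne W'_t\},\qquad \epsilon_t=W_t-W_t'=a_t(2W_t-1),\qquad \mathcal F_t=\sigma(\mathbf H_t,a_{\le t}).$$
On $\{a_t=1\}$ we have $P(W_t=1\mid\mathcal F_t)=\frac12$. The law of $Y_t$ given $(\mathcal F_t,W_t)$ is its law given $(\mathbf H_t,W_t)$. That law has mean $\mu^{W_t}$, and by Hoeffding's lemma it is sub-Gaussian with proxy $s^2$.

**Step 2: Artificial signals.** We define signals $\zeta_t$ recursively. Let $\mathcal G_t=\mathcal F_t\vee\sigma(\zeta_{<t})$, and put
$$n^w=\mathbb E[m^w\mid\mathcal G_t],\quad v^w=\operatorname{Var}(m^w\mid\mathcal G_t),\quad c^w=\operatorname{Cov}(\epsilon,m^w\mid\mathcal G_t),\quad\bar\epsilon=\mathbb E[\epsilon\mid\mathcal G_t].$$
Let $*$ denote an arm maximizing $v^w+|c^w|/2$, and let $M_t=a_t(v^*+|c^*|/2)$. If $a_t=1$, draw $\zeta_t\in\{\pm\frac32\}$ with mean $m^*$. Otherwise set $\zeta_t=0$.

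Apply (2) with query $(\mathbf R_t,*)$ and label
$$\ell_t=\zeta_t+\tfrac14\operatorname{sign}(c^*)(\epsilon-\bar\epsilon)\in[-2,2].$$
Here $\mathcal G_{T+1}$ is generated by all observed data, indicators and signals. On $\{a_t=1\}$ we have $\nu_t=n^*$. The conditional mean of the bracket in (2) is then $2\operatorname{Cov}(\ell_t,m^*\mid\mathcal G_t)-v^*=v^*+|c^*|/2$. Hence
$$\sum_t\mathbb EM_t\le\mathrm{Reg}_T. \tag{4}$$

**Step 3: The signals reveal little about the panel.** Apply Lemma 9 with $V=\mathbf U$, $A_t=(\mathbf X_t,a_t,W_t,Y_t)$ and $B_t=\zeta_t$. Its hypothesis holds because $\zeta_{<t}$ is a function of $(\mathbf U,A_{<t})$ and of uniforms independent of $(\mathbf U,A_{\le t})$.

On $\{a_t=1\}$, compare $\zeta_t$ with a $\{\pm\frac32\}$-valued variable of mean $n^*$. By (F1) and (F2),
$$I(\mathbf U;\zeta_t\mid A_{\le t},\zeta_{<t})\le\mathbb E\,a_t\frac{(m^*-n^*)^2}{9/4-(n^*)^2}\le\frac45\,\mathbb EM_t.$$
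Next put $D=\mathbb E[Y_t\mid\mathcal G_t,W_t]-\mu^{W_t}$. The chain rule, Step 1, (F2) and (F3) give
$$I(A_t;\zeta_{<t}\mid A_{<t})\ge I(W_t;\zeta_{<t}\mid\mathcal F_t)+I(Y_t;\zeta_{<t}\mid\mathcal F_t,W_t)\ge\tfrac12\mathbb E\big[\bar\epsilon^2+D^2/s^2\big].$$
Lemma 9 and (4) now yield
$$\sum_t\mathbb E\big[\bar\epsilon_t^2+D_t^2/s^2\big]\le\tfrac85\,\mathrm{Reg}_T. \tag{5}$$

**Step 4: Decomposing the bias.** Define
$$\kappa^w=\mathbb E[\epsilon(m^w-\mu^w)\mid\mathcal G_t]=c^w+\bar\epsilon\,(n^w-\mu^w).$$
Since $\mathbb E[\epsilon\mid\mathbf H]=0$ and $\mathbb E[\epsilon g^e\mid\mathbf H]=\operatorname{Cov}(W,g^e\mid\mathbf H)$, identity (1) becomes
$$e(1-e)(\tau^{\rm obs}-\tau)=\mathbb E[(1-e)\kappa^1+e\kappa^0\mid\mathbf H]. \tag{6}$$
On $\{a_t=0\}$, both $\kappa^w$ vanish. On $\{a_t=1\}$ we have $2\cdot\mathbf 1\{W=w\}=1+(2w-1)\epsilon$, so
$$2\,\mathbb E[\mathbf 1\{W=w\}D\mid\mathcal G_t]=(n^w-\mu^w)+(2w-1)\kappa^w.$$
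Write $\bar D=\mathbb E[|D|\mid\mathcal G_t]$. The crude bound $|\kappa^w|\le|c^w|+2|\bar\epsilon|$ gives, on $\{a_t=1\}$,
$$|n^w-\mu^w|\le2\bar D+|c^w|+2|\bar\epsilon|. \tag{7}$$
Substituting (7) into the definition of $\kappa^w$,
$$|\kappa^w|\le2|c^w|+2|\bar\epsilon|\bar D+2\bar\epsilon^2\le4M_t+(s+2)\big(\bar\epsilon^2+\bar D^2/s^2\big).$$
Combining (4), (5) and (6), and using $s\le1+\sigma$,
$$\mathrm{Bias}_T\le\big(4+\tfrac85(s+2)\big)\mathrm{Reg}_T\le(9+2\sigma)\mathrm{Reg}_T.$$

**Step 5: The oracle error.** We have $P(a_t=1\mid\mathbf H_t,\mathbf U)\ge\min(e,1-e)\ge e(1-e)$. Hence the $t$-th term of $\mathrm{Err}_T$ is at most
$$2\sum_w\mathbb E\,a_t(m^w-\mu^w)^2=2\sum_w\mathbb E\,a_t\big[v^w+(n^w-\mu^w)^2\big].$$
Since $(c^w)^2\le v^w$, inequality (7) bounds the bracket by $4v^w+12\bar D^2+12\bar\epsilon^2$. By (4) and (5),
$$\mathrm{Err}_T\le4\big(4+\tfrac{96}5s^2\big)\mathrm{Reg}_T\le100s^2\,\mathrm{Reg}_T.\qquad∎$$

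### A.3 Theorem 3: Lower Bound

Let $N=\lfloor T/2\rfloor$ and $\rho>0$. By Lemma 8(iii), choose labels $\ell\in\{\pm2\}^N$, queries $(r_j,w_j)$ depending on $\ell_{<j}$, and $\mathbf U=u(\ell)$, for which the left side of (2) is at least $\mathrm{Reg}_N-\rho$. Recall that $\nu_j=\mathbb E[\ell_j\mid\ell_{<j}]$.

**Step 1: Construction.** Draw $\ell$ at the outset. Block $j$ consists of periods $2j-1$ and $2j$, both with covariate $r_j$. Responses follow Assumption 1 with fresh noise. The second treatment announces the label: $W_{2j}=\mathbf 1\{\ell_j=2\}$. The covariates are therefore functions of past treatments.

The first treatment of the block creates the bias. Let $\mathcal G_j=\sigma(\mathbf H_{2j-1})$ and $m^w=f(r_j,w,\mathbf U)$. Among the six pairs
$$(e,\psi)\in\{\tfrac14,\tfrac34\}\times\{\ell_j/2,\;m^0,\;m^1\},$$
choose one maximizing $|\operatorname{Cov}(\psi,g^e\mid\mathcal G_j)|$. This choice is $\mathcal G_j$-measurable. Given $\ell$ and the past, treat with probability
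$$e+\tfrac1{10}\big(\psi-\mathbb E[\psi\mid\mathcal G_j]\big)\in[\tfrac1{20},\tfrac{19}{20}].$$
If $T$ is odd, append a period with a fixed covariate and a fair coin for treatment.

The observed propensity in period $2j-1$ equals $e$. In period $2j$ it lies in $(0,1)$, because $\ell$ has full support and all observations other than announcements have positive likelihood under every $\ell$ consistent with the earlier announcements. After marginalizing $\ell$, we have a panel satisfying Assumption 1.

**Step 2: The bias of a block.** Let $b_j$ be the absolute value of (1) in period $2j-1$. Then $b_j=\frac1{10}\max_{e,\psi}|\operatorname{Cov}(\psi,g^e\mid\mathcal G_j)|$. The identities
$$m^1=\tfrac32g^{1/4}-\tfrac12g^{3/4},\qquad m^0=\tfrac32g^{3/4}-\tfrac12g^{1/4}$$
show that $|\operatorname{Cov}(\psi,m^w\mid\mathcal G_j)|\le20b_j$ for every $\psi$ and $w$. In particular,
$$|\operatorname{Cov}(\ell_j,m^{w_j}\mid\mathcal G_j)|\le40b_j,\qquad v_j:=\max_w\operatorname{Var}(m^w\mid\mathcal G_j)\le20b_j. \tag{8}$$

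**Step 3: Premature disclosure of labels.** The history may predict $\ell_j$ better than $\ell_{<j}$ does. Put $\bar\ell_j=\mathbb E[\ell_j\mid\mathcal G_j]$. Apply Lemma 9 with
$$V=\ell,\qquad A_j=\ell_j,\qquad B_j=(W_{2j-1},Y_{2j-1},Y_{2j}).$$
Its hypothesis holds because $A_j$ is a function of $V$. Since $\mathcal G_j=\sigma(A_{<j},B_{<j})$, (F2) gives $\mathbb E(\bar\ell_j-\nu_j)^2\le8I(A_j;B_{<j}\mid A_{<j})$.

We bound the other side of Lemma 9 by (F1), with the following reference kernel.

- For $W_{2j-1}$, use its true law if the chosen $\psi$ is $\ell_j/2$, and $\mathrm{Ber}(e)$ otherwise. By (F2), the expected divergence is at most $\frac{16}{300}\mathbb Ev_j\le\mathbb Ev_j/16$.
- For each response with treatment $w$, use $\mathcal N(\mathbb E[m^w\mid\mathcal G_j],\sigma^2)$. Bounding the realized arm by the sum over both arms, the expected divergence is at most $\mathbb Ev_j/\sigma^2$.

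Together with (8), this gives
$$\sum_j\mathbb E(\bar\ell_j-\nu_j)^2\le8\Big(\frac1{16}+\frac2{\sigma^2}\Big)\sum_j\mathbb Ev_j\le\Big(10+\frac{320}{\sigma^2}\Big)\sum_j\mathbb Eb_j. \tag{9}$$

**Step 4: Conclusion.** With $m=m^{w_j}$, completing the square gives
$$\mathbb E[2\ell_jm-m^2\mid\mathcal G_j]\le2\operatorname{Cov}(\ell_j,m\mid\mathcal G_j)+\bar\ell_j^{\,2}.$$
Also $\mathbb E[\bar\ell_j^{\,2}-\nu_j^2]=\mathbb E(\bar\ell_j-\nu_j)^2$. By (8) and (9),
$$\mathrm{Reg}_N-\rho\le\Big(90+\frac{320}{\sigma^2}\Big)\sum_j\mathbb Eb_j\le320\,\frac{1+\sigma^2}{\sigma^2}\,\mathrm{Bias}_T.$$
Since $T\le3N$, Lemma 8(i) gives $\mathrm{Reg}_T\le3\,\mathrm{Reg}_N$. Let $\rho\to0$. ∎

### A.4 Corollaries 4 and 5

By Theorem 3, it suffices to estimate $\mathrm{Reg}_T$. We use the following published bounds, stated for $|f|\le1$ and labels in $[-2,2]$.

- **(R1)** A class of $K$ functions has regret at most $8\log K$ (Vovk, 2001).
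- **(R2)** For $\beta\in(0,1]$, $\mathrm{Reg}_T\le128\,\mathrm{fat}_\beta\log(2\mathrm eT/\beta)+8\beta T$. This follows from the chaining and covering bounds of Rakhlin and Sridharan (2014).
- **(R3)** If the sequential entropy at scale $\beta$ is $O(\beta^{-p})$, the regret is $O(T^{p/(p+2)})$ for $p<2$ and $O(T^{1-1/p})$ for $p>2$ (ibid., Theorem 1). Sequential entropy is at most sup-norm metric entropy.

**Proof of Corollary 4.** The first claim follows from (R2). Suppose instead that $\mathrm{fat}_\beta=\infty$, and take a shattered tree of depth $T$. Its witnesses satisfy $|s_t|\le1-\beta/2$. In (2), use $\ell_t=s_t+\epsilon_t$ with fair signs $\epsilon_t$, and let $\mathbf U$ realize the path $\epsilon$. With $x_t=\epsilon_t(f(q_t,\mathbf U)-s_t)\in[\beta/2,\,2-\beta/2]$, we obtain
$$\mathrm{Reg}_T\ge\sum_t\mathbb E[2x_t-x_t^2]\ge T\,\tfrac\beta2\big(2-\tfrac\beta2\big).\qquad∎$$

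**Proof of Corollary 5.** Item 1 is (R1). For item 2, apply (R1) to a $1/(LT)$-net with at most $(1+2LT)^d$ points. Passing to the net changes each loss by at most $6/T$.

For item 3, the Hölder ball has metric entropy $O(\beta^{-k/\alpha})$, so (R3) gives the upper bounds. For the lower bounds, the ball contains all signed sums of $N$ disjoint bumps of height $h=cN^{-\alpha/k}$, for a constant $c\in(0,1]$. Query each bump's center $n=\lfloor T/N\rfloor$ times with fair labels $\pm2$, and choose the signs of the bumps in hindsight. A sum of $n$ fair signs has mean absolute value at least $\sqrt{n/2}$, so (2) gives
$$\mathrm{Reg}_T\ge N\big(2\sqrt2\,h\sqrt n-nh^2\big)\ge Nh\sqrt n\qquad\text{whenever }h\sqrt n\le1.$$
Take $N=\lceil T^{k/(2\alpha+k)}\rceil$ in the first case and $N=T$ in the second. ∎

### A.5 Theorem 6

**Upper bound.** We use a log-determinant potential for posterior covariances, as in Hamidi and Bayati (2023). The new element is to combine the treatment update with the response update.

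Put $\varphi=\varphi(\mathbf R_t,W_t)$ and
$$C_t=\operatorname{Cov}(\mathbf U\mid\mathbf H_t),\quad V=\operatorname{Cov}(\mathbf U\mid\mathbf H_t,W_t),\quad\Delta_t=\mathbb E[\mathbf U\mid\mathbf H_t,W_t]-\mathbb E[\mathbf U\mid\mathbf H_t],$$
with $\mathbf H_{T+1}=(\mathbf H_T,W_T,Y_T)$. Let $v=\varphi^\top V\varphi$ and $\delta_t=|\varphi^\top\Delta_t|$.

The bias $\tau^{\rm obs}_t-\tau_t$ is the difference between the values of $\varphi^\top\Delta_t$ at $W_t=1$ and $W_t=0$. Hence $\mathrm{Bias}_T\le\sum_t\mathbb E\delta_t$. The $\Delta_t$ are distinct increments of one martingale, so $\sum_t\mathbb E\delta_t^2\le\operatorname{tr}\Sigma$.

The law of total covariance gives the first relation below. Comparison with the best linear predictor of $\mathbf U$ from $Y_t$ gives the second:
$$C_t=\mathbb E[V+\Delta_t\Delta_t^\top\mid\mathbf H_t],\qquad\mathbb E[C_{t+1}\mid\mathbf H_t,W_t]\preceq V^+:=V-\frac{V\varphi\varphi^\top V}{\sigma^2+v}.$$
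Let $\lambda=\sigma^2/(2T)$ and $\Psi(C)=\log\det(I+C/\lambda)$. This function is concave, increasing and nonnegative on positive semidefinite matrices. By Jensen's inequality,
$$\mathbb E\Psi(C_t)-\mathbb E\Psi(C_{t+1})\ge\mathbb E\big[\Psi(V+\Delta_t\Delta_t^\top)-\Psi(V^+)\big].$$

Write $A=V+\lambda I$. Cauchy–Schwarz gives $\Delta_t^\top A^{-1}\Delta_t\ge\delta_t^2/(v+\lambda)$. Diagonalizing $V$ gives $VA^{-1}V\succeq V-\lambda I$. By the matrix determinant lemma, the exponential of the last bracket is
$$\frac{1+\Delta_t^\top A^{-1}\Delta_t}{1-\varphi^\top VA^{-1}V\varphi/(\sigma^2+v)}\ge\Big(1+\frac{\delta_t^2}{v+\lambda}\Big)\frac{(\sigma^2-\lambda)+(v+\lambda)}{\sigma^2+\lambda}.$$
By Cauchy–Schwarz again, this is at least
$$\frac{(\sqrt{\sigma^2-\lambda}+\delta_t)^2}{\sigma^2+\lambda}\ge\frac{2T-1}{2T+1}\Big(1+\frac{\delta_t}\sigma\Big)^2.$$
Take logarithms and sum. Since $\mathbb E\Psi(C_1)\le\Psi(\Sigma)$ and $T\log\frac{2T+1}{2T-1}\le2$,
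$$2\sum_t\mathbb E\log(1+\delta_t/\sigma)\le\Psi(\Sigma)+2.$$
The inequality $\delta\le\sigma\log(1+\delta/\sigma)+\delta^2/(2\sigma)$ completes the upper bound.

**Sharpness.** Fix a small $p>0$. Let $\mathbf R_t=\mathbf X_t$ cycle through the coordinate vectors. Let the coordinates $U_i$ be independent, with density proportional to $\cos^2(\pi x/(2p\sigma))$ on $[-p\sigma,p\sigma]$. This density vanishes at the endpoints and has finite Fisher information $I_0$.

When coordinate $i$ is visited, treat with probability $\theta(U_i)$, where $\theta(x)=p(1+x/\sigma)$. The odds vary by a factor $1+O(p)$. By (1), the weighted bias at that visit is
$$(1-e_t)\,\frac p\sigma\operatorname{Var}(U_i\mid\mathbf H_t),\qquad e_t\le2p.$$
The posterior of $U_i$ depends only on the earlier visits to coordinate $i$. These are i.i.d. given $U_i$, and each has Fisher information
$$\frac{(p/\sigma)^2}{\theta(1-\theta)}+\frac\theta{\sigma^2}\le\bar I,\qquad \bar I=\frac{(2+O(p))\,p}{\sigma^2}.$$
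After $k$ visits, the van Trees inequality (Gill and Levit, 1995) gives $\mathbb E\operatorname{Var}(U_i\mid\mathbf H_t)\ge1/(I_0+k\bar I)$. Therefore
$$\mathrm{Bias}_T\ge d(1-2p)\frac p\sigma\sum_{k<\lfloor T/d\rfloor}\frac1{I_0+k\bar I}\ge(1-O(p))\frac{\sigma d}2\log T-O_{p,d,\sigma}(1).$$
Choose $p$ small in terms of $\gamma$. ∎

### A.6 Proposition 7

The covariate rule is the probabilistic bisection of Horstein (1963). The posterior of $\mathbf U$ always has a density, so $P(\mathbf U>\mathbf X_t\mid\mathbf H_t)=\frac12$. Hence $e_t=\tau_t=\frac12$. Bayes' rule gives
$$\tau_t^{\rm obs}=P(\mathbf U>\mathbf X_t\mid\mathbf H_t,W_t=1)=\tfrac12+\gamma,$$
which proves item 2.

For item 1, fix a rational $x$. The posterior probability of $\{\mathbf U\le x\}$, updated after each treatment and each response, is a bounded martingale and converges almost surely. If its value before $W_t$ is $F$, then observing $W_t$ changes it by exactly $2\gamma\min(F,1-F)$ in absolute value. Its limit therefore lies in $\{0,1\}$. A conditional probability with values in $\{0,1\}$ equals the indicator of its event almost surely, so the limit is $\mathbf 1\{\mathbf U\le x\}$. Taking all rational $x$ gives weak convergence.

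For item 3, let $\gamma=\frac12$. The treatments are the binary digits of $\mathbf U$, so they are independent fair coins. The covariate $\mathbf X_t$ is the midpoint of the dyadic interval determined by $W_{<t}$, and $Y_t$ is $W_t$ plus independent Gaussian noise. The same observed law arises from $\mathbf U\equiv1$, fair random treatments and the same midpoint rule. That panel is unconfounded and has $\tau_t=1$. ∎
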